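\documentclass{article}
\usepackage[top=2.5cm, bottom=2.5cm, left=3cm, right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\inner}[1]{\left\langle #1 \right\rangle}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\tp}{^\top}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\NX}{\mathcal{N}_{\X}}
\newcommand{\TX}{\mathcal{T}_{\X}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\lin}{lin}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{assumpt}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theo]{Example}
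\numberwithin{equation}{section}

\title{A Short Proof of the Exactness of the\\ Forward-Backward Semi-Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-backward semi-envelope of Hu, Liu, Toh and Xiao turns a minimization problem over $\{x\in\X: c(x)=0\}$, with $\X$ compact and convex, into a differentiable problem whose only constraint is $c(x)=0$. Their main theorem states that the first-order stationary points of the two problems coincide near the feasible set. We derive this theorem from a single identity, which shows that an oblique projection of the gradient of the envelope equals the forward-backward residual up to a relative error of $3/4$. The proof uses the same assumptions, allows a larger envelope parameter, and also yields the corresponding result for approximate stationary points. One constant in the original statement needs a one-symbol correction, and we show by an example that the statement is false without it.
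\end{abstract}

\section{Introduction}

Let $\X\subset\R^n$ be compact and convex. This paper is about the problem
\begin{equation}
\tag{NCP}\label{NCP}
\min_{x\in\X}\ f(x)\qquad \text{s.\,t.}\quad x\in\M:=\{x\in\R^n: c(x)=0\},
\end{equation}
whose feasible set $\K:=\X\cap\M$ is taken to be nonempty. Our hypotheses are those of Hu, Liu, Toh and Xiao \cite{HLTX}.

\begin{assumpt}\label{As_f}
\begin{enumerate}
\item $f:\R^n\to\R$ is twice differentiable.
\item $c:\R^n\to\R^p$ is twice differentiable, with locally Lipschitz second derivatives.
\item Each $x\in\K$ is nondegenerate, meaning that $\nabla c(x)\tp\lin(\TX(x))=\R^p$.
\end{enumerate}
\end{assumpt}

When there are no equality constraints, the forward-backward envelope \cite{PB,STP} gives an exact unconstrained reformulation of \eqref{NCP}. Its exactness is immediate: for small $\mu>0$, its gradient is the image of the residual $\frac1\mu\big(x-\Pi_\X(x-\mu\nabla f(x))\big)$ under a matrix close to the identity, so the two vanish together.

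Equality constraints can be kept explicit in a sequence of envelope subproblems \cite{DO}. They can also be handled by a multiplier that is a function of $x$, an idea due to Fletcher \cite{Fletcher} and developed by Glad and Polak \cite{GP}. The constraint dissolving approach of Xiao, Tang, Wang and Toh \cite{XTWT}, extended to nonconvex sets in \cite{JLSS,LSJ}, is related to the second idea. It describes $\X$ through a \emph{projective mapping} $Q$, on which \cite{HLTX} imposes the following conditions.

\begin{assumpt}\label{As_Q}
\begin{enumerate}
\item $Q$ maps $\R^n$ to the symmetric positive semidefinite $n\times n$ matrices and has a locally Lipschitz derivative.
\item $\nul(Q(x))=\range(\NX(x))$ at each $x\in\X$.
\end{enumerate}
\end{assumpt}

Fix $L_\tau>0$ and put
\begin{gather*}
D(x):=\nabla c(x)\tp Q(x)\nabla c(x),\qquad
\tau(x):=L_\tau\big(\norm{c(x)}^2+\dist(x,\X)^2\big),\\
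J(x):=I_n-\nabla c(x)\big(D(x)+\tau(x)I_p\big)^{-1}\nabla c(x)\tp Q(x),\qquad
g(x):=J(x)\nabla f(x).
\end{gather*}
For $\mu>0$, the forward-backward semi-envelope problem of \cite{HLTX} is
\begin{equation}
\tag{FBSE}\label{FBSE}
\min_{x\in\M}\ \psi_\mu(x),\qquad
\psi_\mu(x):=\min_{w\in\X}\ f(x)+\inner{g(x),w-x}+\frac1{2\mu}\norm{w-x}^2 .
\end{equation}
The inner minimum is attained at $T_\mu(x):=\Pi_\X(x-\mu g(x))$.

The main theorem of that paper \cite[Theorem 3.10]{HLTX} says that, for $\mu\le\mu_{\max}$, every stationary point of \eqref{FBSE} within distance $\rho$ of $\X$ is stationary for \eqref{NCP}. Here $\mu_{\max}$ and $\rho$ are explicit constants. The proof given there is the only one we know. It first shows that $x-T_\mu(x)$ is almost orthogonal to the columns of $Q(T_\mu(x))\nabla c(x)$. It then controls a second Gram matrix, $\nabla c(x)\tp Q(T_\mu(x))\nabla c(x)$, by perturbation, and plays an upper bound on the Lagrange multiplier of \eqref{FBSE} against a lower bound. Approximate stationary points require a further angle estimate \cite[Proposition 3.11]{HLTX}. This raises a question.
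\begin{quote}
Is the semi-envelope exact for the same simple reason as the classical envelope?
\end{quote}

We show that it is. The residual and the gradient are given by two nearly identical expressions,
\[
\tfrac1\mu d=J\nabla f+v,\qquad \nabla\psi_\mu=\nabla f+v-Hd,
\]
where $d=x-T_\mu(x)$, $v$ is normal to $\X$ at $T_\mu(x)$, and $H=\nabla g$. Let $P$ be the projector obtained by deleting $\tau$ from the formula for $J$. Multiply the second expression by $P$ and subtract it from the first. The three remaining terms are small compared with $\frac1\mu\norm d$. Since $P\nabla c=0$, stationarity forces $d=0$. This argument (Theorem \ref{Theo_main}) needs no multiplier, no second Gram matrix and no orthogonality lemma. It covers approximate stationary points without an angle estimate (Theorem \ref{Theo_approx}).

Several ingredients come from earlier work. At feasible points $P=J$, and multiplying the optimality condition by this matrix is a standard step there; see \cite{XTWT}, \cite[Proposition 3.9]{HLTX} and \cite[Proposition 2.9]{LSJ}. Comparing $Q(x)$ with $Q(T_\mu(x))$, and bounding $\tau$ in terms of $\norm d$, are ideas from \cite[Lemma 3.8]{HLTX}. Our contribution is the identity \eqref{Eq_identity}, which holds at infeasible points as well. No result of these papers is used in our proofs.

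One definition in \cite{HLTX} has to be corrected. The radius $\rho$ depends on a constant $\sigma_{\rm res}$ that is printed with $\dist(x,\M)$ but is used, in the proof of \cite[Lemma 3.1]{HLTX}, with $\dist(x,\K)$. Under the second reading, Theorem \ref{Theo_main} contains \cite[Theorem 3.10]{HLTX} with its explicit constants (Proposition \ref{Prop_constants}). Under the printed reading that theorem is false (Example \ref{Ex}).

Section 2 fixes the terminology. Section 3 proves the equivalence and then compares our constants with those of \cite{HLTX}. Section 4 concludes.

\section{Preliminary}

\subsection{Notation}

Vectors carry the Euclidean norm and matrices the operator norm, and $\sigma_{\min}$ is the least singular value. For a mapping $F$, the matrix $\nabla F$ is its transposed Jacobian, so $\nabla c(x)\in\R^{n\times p}$. We write $\range(\cdot)$ for the column space of a matrix or the linear span of a set, and $\nul(\cdot)$ for the kernel. The tangent and normal cones of $\X$ at $x$ are $\TX(x)$ and $\NX(x)$. The subspace $\lin(\TX(x)):=\TX(x)\cap-\TX(x)$ is orthogonal to $\NX(x)$. For $r\ge0$, let
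\[
\X_r:=\{x\in\R^n:\dist(x,\X)\le r\},\qquad \K_r:=\M\cap\X_r .
\]
A positive number divided by zero, and the infimum of the empty set, are read as $+\infty$.

We use two textbook facts about the projection $\Pi_\X$ onto $\X$ \cite[Proposition 6.17 and Theorem 2.26]{RW}. First, a point $y\in\X$ equals $\Pi_\X(z)$ if and only if $z-y\in\NX(y)$. Second, the function $\frac12\dist(z,\X)^2$ is differentiable, with the Lipschitz continuous gradient $z-\Pi_\X(z)$.

\subsection{Stationarity}

As in \cite{HLTX}, stationarity is understood in the following first-order sense.

\begin{defin}
A point $x\in\K$ is stationary for \eqref{NCP} if $\nabla f(x)+u\in\range(\nabla c(x))$ for some $u\in\NX(x)$.
\end{defin}

\begin{defin}
A point $x\in\M$ is stationary for \eqref{FBSE} if $\nabla\psi_\mu(x)\in\range(\nabla c(x))$. It is $\varepsilon$-stationary if $\dist\big(\nabla\psi_\mu(x),\range(\nabla c(x))\big)\le\varepsilon$.
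\end{defin}

\section{Exactness of the Forward-Backward Semi-Envelope}

Assumptions \ref{As_f} and \ref{As_Q} are in force throughout this section. Sections \ref{Sub_constants} and \ref{Sub_equiv} contain the whole proof of the equivalence. Section \ref{Sub_compare} relates it to the statement in \cite{HLTX}.

\subsection{Basic constants}\label{Sub_constants}

We first check that $J$ is well defined.

\begin{lem}\label{Le_pd}
We have $D(x)\succ0$ for $x\in\K$, and $D(x)+\tau(x)I_p\succ0$ for all $x\in\R^n$.
\end{lem}
\begin{proof}
Let $x\in\K$ and $\xi\tp D(x)\xi=0$. Since $Q(x)\succeq0$, we get $\nabla c(x)\xi\in\nul(Q(x))=\range(\NX(x))$. Hence $\xi$ is orthogonal to $\nabla c(x)\tp\lin(\TX(x))=\R^p$, so $\xi=0$. For $x\notin\K$ we have $D(x)\succeq0$ and $\tau(x)>0$.
\end{proof}

Thus $J$ is continuously differentiable and $g$ is differentiable. We write $H:=\nabla g$. Table \ref{Tab} lists the constants we need, and its first three rows are those of \cite{HLTX}. (There $H$ is written out by the product rule; transposing it changes no constant.)

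\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Notation}&\textbf{Definition}\\
\midrule
$\sigma_Q$ & $\min_{x\in\K}\sigma_{\min}(D(x))$, which is positive by Lemma \ref{Le_pd}\\[3pt]
$M_f,\ M_c,\ M_Q,\ M_J,\ M_H$ & suprema over $\X_1$ of $\norm{\nabla f},\ \norm{\nabla c},\ \norm Q,\ \norm J,\ \norm H$\\[3pt]
$L_Q$ & least Lipschitz constant of $Q$ on $\X_1$\\[3pt]
$\kappa$ & $2M_c^2/\sigma_Q$\\[3pt]
$\bar\rho$ & $\min\left\{1,\ \frac{\sigma_QL_QM_J}{M_QL_\tau},\ \frac1{4\kappa L_Q}\right\}$\\[7pt]
$\bar\mu$ & $\big(6\kappa L_QM_JM_f+2(1+\kappa M_Q)M_H\big)^{-1}$\\
\bottomrule
\end{tabular}
\caption{Constants used in the proof.}\label{Tab}
\end{table}

We work on the set
\[
\UU:=\Big\{x\in\K_{\bar\rho}:\ D(x)\succeq\frac{\sigma_Q}2I_p\Big\},
\]
which is a neighborhood of $\K$ in $\M$ (see Proposition \ref{Prop_constants}). For $x\in\UU$, define
\[
P(x):=I_n-\nabla c(x)D(x)^{-1}\nabla c(x)\tp Q(x).
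\]
Directly from the definitions,
\begin{equation}\label{Eq_P}
P(x)\nabla c(x)=0,\qquad \norm{\nabla c(x)D(x)^{-1}\nabla c(x)\tp}\le\kappa,\qquad \norm{P(x)}\le1+\kappa M_Q .
\end{equation}

\subsection{Equivalence of stationary points}\label{Sub_equiv}

Given $x\in\R^n$ and $\mu>0$, we write
\[
y:=T_\mu(x),\qquad d:=x-y,\qquad v:=\tfrac1\mu\big(x-\mu g(x)-y\big)\in\NX(y).
\]
Functions shown without an argument are evaluated at $x$.

\begin{lem}\label{Le_two}
The function $\psi_\mu$ is differentiable on $\R^n$, and
\begin{equation}\label{Eq_two}
\tfrac1\mu d=J\nabla f+v,\qquad \nabla\psi_\mu=\nabla f+v-Hd .
\end{equation}
\end{lem}
\begin{proof}
The first equation restates the definition of $v$. Completing the square, as for the classical envelope \cite{STP}, gives $\psi_\mu=f-\frac\mu2\norm g^2+\frac1{2\mu}\dist(x-\mu g,\X)^2$. By the chain rule, $\nabla\psi_\mu=\nabla f-\mu Hg+(I_n-\mu H)v$. This is the second equation, because $\mu(g+v)=d$.
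\end{proof}

The easy direction is \cite[Proposition 3.9]{HLTX}, whose argument we recall for completeness.

\begin{prop}\label{Prop_easy}
A stationary point $x$ of \eqref{NCP} is stationary for \eqref{FBSE} for every $\mu>0$.
\end{prop}
\begin{proof}
Take $u\in\NX(x)$ with $\nabla f+u\in\range(\nabla c)$. Since $\tau=0$ and $Qu=0$, we have $J\nabla c=0$ and $Ju=u$. Hence $g=-u$ and $y=\Pi_\X(x+\mu u)=x$. So $d=0$ and $v=u$, and \eqref{Eq_two} gives $\nabla\psi_\mu=\nabla f+u\in\range(\nabla c)$.
\end{proof}

The converse is the main theorem.

\begin{theo}\label{Theo_main}
Let $0<\mu\le\bar\mu$ and $x\in\UU$. Then
\begin{equation}\label{Eq_main}
\norm{\tfrac1\mu d-P\nabla\psi_\mu}\le\tfrac34\norm{\tfrac1\mu d}.
\end{equation}
In particular, if $x$ is stationary for \eqref{FBSE}, then $x\in\K$ and $x$ is stationary for \eqref{NCP}.
\end{theo}
\begin{proof}
By \eqref{Eq_two},
\begin{equation}\label{Eq_identity}
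\tfrac1\mu d-P\nabla\psi_\mu=(J-P)\nabla f+(I_n-P)v+PHd .
\end{equation}
Since $D^{-1}-(D+\tau I_p)^{-1}=\tau D^{-1}(D+\tau I_p)^{-1}$ and $Q(y)v=0$, we have
\[
J-P=\tau\,\nabla c\,D^{-1}(D+\tau I_p)^{-1}\nabla c\tp Q,\qquad
(I_n-P)v=\nabla c\,D^{-1}\nabla c\tp\big(Q(x)-Q(y)\big)v .
\]
Moreover, $x\in\K_{\bar\rho}$ and $y\in\X$ give
\[
\tau=L_\tau\dist(x,\X)^2\le L_\tau\bar\rho\norm d,\qquad
\mu\norm v=\dist(x-\mu g,\X)\le\bar\rho+\mu M_JM_f .
\]
By \eqref{Eq_P} and the definition of $\bar\rho$, the three terms in \eqref{Eq_identity} therefore satisfy
\begin{align*}
\norm{(J-P)\nabla f}&\le\tfrac{2\tau}{\sigma_Q}\,\kappa M_QM_f\le 2\kappa L_QM_JM_f\norm d,\\
\norm{(I_n-P)v}&\le\kappa L_Q\norm d\norm v\le\big(\tfrac1{4\mu}+\kappa L_QM_JM_f\big)\norm d,\\
\norm{PHd}&\le(1+\kappa M_Q)M_H\norm d .
\end{align*}
The right-hand sides add up to $\big(\frac1{4\mu}+\frac1{2\bar\mu}\big)\norm d\le\frac3{4\mu}\norm d$, which proves \eqref{Eq_main}.

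If $\nabla\psi_\mu\in\range(\nabla c)$, then $P\nabla\psi_\mu=0$, and \eqref{Eq_main} forces $d=0$. Thus $x=y\in\K$, $v\in\NX(x)$, and $\nabla f+v=\nabla\psi_\mu\in\range(\nabla c)$.
\end{proof}

Inequality \eqref{Eq_main} also settles the approximate case, which is the subject of \cite[Theorem 3.12]{HLTX}.

\begin{theo}\label{Theo_approx}
Let $0<\mu\le\bar\mu$, and let $x\in\UU$ be $\varepsilon$-stationary for \eqref{FBSE}. Then $y=T_\mu(x)$ satisfies
\begin{gather*}
\norm{c(y)}\le4M_c(1+\kappa M_Q)\mu\varepsilon,\\
\dist\big(0,\nabla f(y)+\range(\nabla c(y))+\NX(y)\big)\le6(1+\kappa M_Q)\varepsilon .
\end{gather*}
\end{theo}
\begin{proof}
By \eqref{Eq_main} and \eqref{Eq_P}, $\norm d\le4\mu\norm{P\nabla\psi_\mu}\le4(1+\kappa M_Q)\mu\varepsilon$. On the convex set $\X_1$, the mappings $c$ and $g$ are Lipschitz with constants $M_c$ and $M_H$. The first bound follows because $c(x)=0$. For the second, the vector $g(y)+v=g(y)-g(x)+\frac1\mu d$ lies in $\nabla f(y)+\range(\nabla c(y))+\NX(y)$. Its norm is at most $(M_H+\frac1\mu)\norm d\le\frac3{2\mu}\norm d$.
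\end{proof}

\subsection{Comparison with the original constants}\label{Sub_compare}

Let $L_f,L_c,L_D,L_H$ be the least Lipschitz constants of $\nabla f,\nabla c,D,H$ on $\X_1$, and let $\sigma_c:=\min_{x\in\K}\sigma_{\min}(\nabla c(x))$. Theorem 3.10 of \cite{HLTX} is stated for $x\in\K_\rho$ and $\mu\le\mu_{\max}$, where
\begin{align*}
\rho&:=\min\Big\{1,\ \sigma_{\rm res}^2,\ \frac{\sigma_QL_QM_J}{M_QL_\tau},\ \frac{\sigma_Q}{8M_c^2L_Q},\ \frac{\sigma_c}{8L_c}\Big\},\\
\mu_{\max}&:=\min\Big\{\frac{\rho}{64(M_JM_f+1)},\ \frac{\sigma_Q}{16M_c^2L_QM_JM_f+(16M_c^2M_Q+4\sigma_Q)M_H},\\
&\qquad\qquad \frac1{4L_H+12M_H+4L_f},\ \frac{\rho^2}{16(\max_{\X_1}f-\min_{\X_1}f)},\ \frac{\sigma_c}{6(M_J+1)M_fL_c}\Big\}.
\end{align*}
With the correction described in the introduction,
\begin{equation}\label{Eq_res}
\sigma_{\rm res}:=\inf\Big\{\norm{c(x)}:\ x\in\X_1,\ \dist(x,\K)\ge\frac{\sigma_Q}{2L_D}\Big\}.
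\end{equation}
The first part of the next proposition shows that Theorem \ref{Theo_main} contains that statement. The second shows that Theorem \ref{Theo_main} applies on a neighborhood of $\K$ even when \eqref{Eq_res} gives $\rho=0$.

\begin{prop}\label{Prop_constants}
\begin{enumerate}
\item $\mu_{\max}\le\bar\mu$ and $\K_\rho\subseteq\UU$.
\item $\K_r\subseteq\UU$ for some $r>0$. Also, $\bar\mu>0$ whenever $\nabla^2f$ is bounded on $\X_1$.
\end{enumerate}
\end{prop}
\begin{proof}
(1) The second entry of $\mu_{\max}$ equals $\big(8\kappa L_QM_JM_f+(4+8\kappa M_Q)M_H\big)^{-1}$, which is at most $\bar\mu$. Each entry of $\bar\rho$ is an entry of $\rho$, so $\rho\le\bar\rho$. If $\sigma_{\rm res}=0$, then $\K_\rho=\K\subseteq\UU$. Otherwise each $x\in\K_\rho$ has $\norm{c(x)}=0<\sigma_{\rm res}$, so $\dist(x,\K)<\frac{\sigma_Q}{2L_D}$. Hence $\sigma_{\min}(D(x))\ge\sigma_Q-L_D\dist(x,\K)\ge\frac{\sigma_Q}2$.

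(2) Any $u\in\R^n$ is normal to $\X$ at a maximizer $z$ of $\inner{u,\cdot}$ over $\X$, and there $Q(z)u=0$ and $J(z)u=u$. Thus $M_J\ge1$. If $Q$ were constant on $\X$, it would vanish there, contrary to Lemma \ref{Le_pd}. So $L_Q>0$ and $\bar\rho>0$. The compact set $\{x\in\K_1:\sigma_{\min}(D(x))\le\sigma_Q/2\}$ does not meet $\X$, so its distance from $\X$ is positive. Any $r\in(0,\bar\rho]$ below this distance works. Finally, $J$ is continuously differentiable, so a bound on $\nabla^2f$ over $\X_1$ makes $M_H$ finite.
\end{proof}

Table 1 of \cite{HLTX} has $\M$ in place of $\K$ in \eqref{Eq_res}. The inequalities $\rho\le\bar\rho$ and $\mu_{\max}\le\bar\mu$ do not depend on this choice. So, with the printed constants, Theorem \ref{Theo_main} still covers every $x\in\K_\rho$ at which $D(x)\succeq\frac{\sigma_Q}2I_p$, a bound that the original proof invokes just before its equation (3.14). At other points the conclusion can fail, because $\M$ may come close to $\X$ far away from $\K$.

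\begin{example}\label{Ex}
Let $n=p=1$, $L_\tau=1$, $a=1+10^{-14}$, and
\[
\X=[-1,1],\qquad Q(x)=(1-x^2)^2,\qquad c(x)=x(x-a),\qquad f(x)=x .
\]
Then $\M=\{0,a\}$ and $\K=\{0\}$, and Assumptions \ref{As_f} and \ref{As_Q} hold. With $\X_1=[-2,2]$ we find
\[
\sigma_Q,\ \sigma_c,\ M_J\ge1,\qquad M_c\le6,\qquad L_c=2,\qquad M_Q=9,\qquad L_Q=24,
\]
and $L_D\le2M_cL_cM_Q+M_c^2L_Q\le1080$. Since $|c(x)|\ge\dist(x,\M)^2$, the printed definition gives $\sigma_{\rm res}\ge2160^{-2}$. Hence $\rho\ge2160^{-4}>10^{-14}$, and $a\in\K_\rho$. The function $g=\tau/(D+\tau)$ has a Lipschitz derivative on $\X_1$, so $\mu_{\max}>0$. As $c'(a)\neq0$, we have $\range(\nabla c(a))=\R$, and $a$ is stationary for \eqref{FBSE} for every $\mu>0$. But $a\notin\X$, so $a$ is not stationary for \eqref{NCP}.
\end{example}

\section{Conclusion}

After multiplication by the projector $P$, the gradient of the semi-envelope is a small relative perturbation of the forward-backward residual. The identity \eqref{Eq_identity} displays the three sources of the error: the regularization $\tau$, the change in $Q$ between $x$ and $T_\mu(x)$, and the term $Hd$ that is already present for the classical envelope. Bounding them once gives both the exact and the approximate equivalence of \eqref{NCP} and \eqref{FBSE}. The resulting threshold $\bar\mu$ does not involve $L_H$, so it is positive for every twice continuously differentiable objective.

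\end{document}
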